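# A 0.72-Approximation for Pandora's Problem with Time Slots

Claude

*Autonomous unpublished manuscript*

## Abstract

In Pandora's Problem with Time Slots, each box can be inspected only on prescribed days, at a cost, and its reward expires at a known deadline. Berger, Ezra, Feldman, and Fusco (2024) introduced the problem and gave a 0.15-approximation. The best previous guarantee is 1/2, which is also the limit for strategies that accept or discard each reward immediately.

We give a randomized adaptive strategy that earns at least 0.72 times the optimal expected utility. It runs in polynomial time when the distributions have finite, explicitly listed supports. We also show that the optimum is NP-hard to approximate within some constant factor smaller than one.

## Introduction

A searcher faces $n$ boxes with independent random values. She pays to open them one at a time and eventually keeps one value. Weitzman (1979) solved this problem with an index rule, assuming that every box remains available. Berger et al. (2024) removed that assumption. In their *time slots* model, each box has a set of days on which it can be opened and a deadline by which it must be taken. Their *deadlines* model is the special case in which every day up to the deadline is allowed.

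Their main theorem is a $(\frac{e-1}{4e}-\varepsilon)$-approximation for time slots. For deadlines, Amanatidis et al. (2025) improved the factor to $1/4-\varepsilon$, and Qin et al. (2026) improved it to $1/2$. The latter argument extends to time slots (see Lemma 1).

All these guarantees use only the reward of the box opened last, and this cannot give more than $1/2$. Consider two free boxes with deadline 2. The first can be opened only on day 1 and contains 1. The second can be opened only on day 2 and contains $1/\varepsilon$ with probability $\varepsilon$, and 0 otherwise. The optimum is $2-\varepsilon$, while immediate decisions earn at most 1.

**Our results.** We pass this barrier for arbitrary costs, deadlines and time slots.

**Result 1** (see Theorem 1)**.** For distributions with explicitly listed finite supports, a randomized polynomial-time strategy is a 0.72-approximation for Pandora's Problem with Time Slots.

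**Result 2** (see Theorem 2)**.** The optimal utility with time slots is NP-hard to approximate within some constant factor smaller than one, even when boxes are free and never expire.

Unlike its predecessors, our strategy is not a threshold strategy, and its running time is a polynomial of very large degree. Our benchmark is the optimum of the problem itself, whereas the earlier guarantees also hold against a searcher who may collect expired rewards.

**Technical Challenges and Techniques.** We first prove that an optimal searcher needs to hold only one reward at a time, and that a constant number of replacements is nearly optimal. The resulting decision tree has constant depth, but it is too wide to guess: a reward with a short deadline may need a different continuation for every day on which it could appear.

We compute a fractional version of this tree with a lifted linear program. Its solution could hide conflicts between a schedule and the continuations that follow it. A martingale argument shows that these conflicts become negligible after a random number of simulated trial runs.

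Finally, we round the fractional schedule day by day. Only this step loses a constant factor. Its choices affect the rewards we see, and hence its own future input. We control this feedback by comparison with a process of independent removals.

**Related Work.** Discretizing the values of a stochastic dynamic program follows Fu, Li, and Xu (2018) and Segev and Singla (2021). Our linear program is in the spirit of Sherali and Adams (1990). The trial runs adapt the conditioning idea of Barak, Raghavendra, and Steurer (2011) and Raghavendra and Tan (2012).

Naor, Srinivasan, and Wajc (2025) round fractional matchings online with ratio 0.652; see Harris et al. (2026) for a later scheme. From the former we take the ideas of discarding nodes that were not matched and of using nodes more aggressively as their load grows. Serving proposals by weight, with an analysis through $\mathbb E[\min\{1,\cdot\}]$, comes from Braverman et al. (2025). Our comparison with independent removals is a form of submodular dominance (Qiu and Singla 2022).

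## Model and Preliminaries

There are $n$ boxes and $m$ days. Box $i$ has an independent value $V_i\ge0$, a cost $c_i\ge0$, a deadline $d_i\le m$, and a set $T_i$ of feasible days. We may assume $T_i\subseteq[d_i]$. On day $t$, a strategy either skips or opens one unopened box with $t\in T_i$. If it halts at the end of day $t$, it receives the largest opened value with $d_i\ge t$, or 0 if there is none. Its utility is this reward minus the costs paid, and OPT is the optimal expected utility.

**Efficiency.** Each distribution is a list of rational values and probabilities. Polynomial time means polynomial in $m$ and the input length. To fix the scale, we use the following bound, which is the argument of Qin et al. with matchings in place of deadline-feasible sets.

**Lemma 1** (after Qin et al. 2026)**.** For $\theta\ge0$, let $S(\theta)$ be the maximum weight of a matching of boxes to feasible days, where box $i$ weighs $(\mathbb E[(V_i-\theta)^+]-c_i)^+$. Then $\min\{\theta,S(\theta)\}\le \mathrm{OPT}\le\theta+S(\theta)$.

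*Proof.* The reward is at most $\theta+\sum_{i\text{ opened}}(V_i-\theta)^+$, and the decision to open $i$ is independent of $V_i$. This gives the upper bound. For the lower bound, open the positive-weight boxes of an optimal matching and take the first value above $\theta$. If no value exceeds $\theta$ with probability $\xi$, the expected utility is at least $(1-\xi)\theta+\xi S(\theta)$. □

If $S(0)=0$, we halt at once. Otherwise, we start from $\theta=S(0)$ and halve $\theta$ until $S(\theta)\ge\theta$. As $S$ is $n$-Lipschitz, this takes $O(\log n)$ steps, and then $\theta\le\mathrm{OPT}\le4\theta$. We therefore rescale so that $1/4\le\mathrm{OPT}\le1$.

**Holding one offer.** An *offer* is a pair $e=(v,d)$ of a value and a deadline. A *one-offer strategy* starts with $e_0=(0,m)$. After opening box $i$, it either keeps its offer or *switches* to $(V_i,d_i)$. On halting, it receives the value of its offer, unless that offer has expired.

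Let $U^\varphi_k(t,R,e)$ be the optimal continuation value of such a strategy after day $t$, with unopened boxes $R$ and offer $e$, when each switch costs a fee $\varphi$ and at most $k$ switches remain. Write $s_{\rm init}=(0,[n],e_0)$. Halting earns $v$, and any continuation can be played without the offer at a loss of at most $v$. Hence, when $\mathrm{OPT}\le1$,
$$v\le U^\varphi_k(t,R,(v,d))\le v+1\qquad\text{for }t\le d. \tag{1}$$

**Lemma 2.** $U^0_\infty(s_{\rm init})=\mathrm{OPT}$.

*Proof.* Write $W=U^0_\infty$. Clearly $W(s_{\rm init})\le\mathrm{OPT}$. We show by backward induction that an unrestricted strategy holding a set $E\ni e_0$ of offers earns at most $\max_{e\in E}W(t,R,e)$. The cases of halting and skipping are immediate. Suppose it opens box $i$, and let $e^*$ maximize $W(t+1,R-i,e)$ over $E$. This choice does not depend on $V_i$, so the strategy earns at most
$$-c_i+\mathbb E\max\{W(t+1,R-i,e^*),\,W(t+1,R-i,(V_i,d_i))\}\le W(t,R,e^*).\qquad\square$$

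**Lemma 3.** For every $\sigma\in(0,1)$ there are $\varphi\in(0,\sigma)$ and $K\in\mathbb N$ such that every instance with $\mathrm{OPT}\le1$ satisfies $U^\varphi_K(s_{\rm init})\ge\mathrm{OPT}-2\sigma$.

*Proof.* Put $\theta=\sigma/4$, $\beta^*=e^{-3/\theta^2}$, $\varphi=\theta\beta^*$ and $\tilde U=U^\varphi_\infty+\sigma$. Fix an optimal strategy for $W$ whose decisions depend only on the state. Let $\beta(s)$ be its probability of never switching from state $s$. By imitation, $s=(t,R,(v,d))$ satisfies
$$W(t,R,e_0)\le W(s)\le W(t,R,e_0)+\beta(s)v. \tag{2}$$
In particular, $t\le d$ and $v>2$ imply $\beta(s)>1/2$. We prove by backward induction on $t$ that every $s=(t,R,e)$ with an unexpired offer satisfies
$$\max\{\tilde U(s)-\varphi,\ \tilde U(t,R,e_0)\}\ge W(s)+\theta\beta(s). \tag{3}$$
A searcher who is shown $e$ can secure the left side, whatever offer she holds.

Let $s=s_0,\dots,s_J$, with $s_j=(t_j,R_j,e)$, be the states prescribed by the fixed strategy if no switch occurs before it halts. Conditional on reaching step $j$, let $p_j$ be the probability of switching there, and let $B_j=\mathbb E[\beta(s')\mathbf 1\{\text{switch}\}]$, where $s'$ is the new state. Put
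$$\beta_j=\prod_{l>j}(1-p_l),\qquad P_j=\prod_{l<j}(1-p_l),\qquad \Gamma_j=\sum_{l\le j}B_l .$$
Define $X_j=\tilde U(s_j)-W(s_j)$ and $Y_j=\tilde U(t_j,R_j,e_0)-W(s_j)$. Then $X_J\ge\sigma$ and $Y_J\ge-v$. Imitating step $j$ and applying (3) to the switching outcomes gives
$$X_{j-1}\ge(1-p_j)X_j,\qquad Y_{j-1}\ge(1-p_j)Y_j+\theta B_j .$$

There is a second way to treat a switching outcome of value $v'$. If $v'\le2$, keep $e$, which by (2) yields at least $W(s')+X_j-2\beta(s')$. If $v'>2$, use (3) to obtain at least $W(s')\ge W(s')+1-2\beta(s')$. Thus $\min\{X_{j-1},1\}\ge\min\{X_j,1\}-2B_j$. Together with $X_j\ge\sigma\beta_j$, this gives $X_0\ge4\theta\beta_j-2\Gamma_j$ for every $j$.

If some $j$ has $\beta_j\ge\beta^*$ and $\Gamma_j\le\theta\beta_j$, then $X_0\ge2\theta\beta_j\ge\varphi+\theta\beta_0$, which proves (3).

Otherwise $\beta_0<\beta^*$, so $v\le2$ and $Y_0\ge-2\beta_0+\theta\sum_jP_jB_j$. This proves (3) if $\beta_0=0$. If $\beta_0>0$, let $j_0\ge1$ be the first index with $\beta_{j_0}\ge\beta^*$. Summation by parts gives
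$$\sum_jP_jB_j\ge\sum_{j\ge j_0}P_jp_j\Gamma_j\ge\theta\beta_0\sum_{j\ge j_0}\frac{p_j}{1-p_j}\ge\theta\beta_0\ln\frac1{\beta_{j_0-1}}\ge\frac{3\beta_0}{\theta}.$$
Hence $Y_0\ge\beta_0$, and (3) follows again.

At $s_{\rm init}$, (3) gives $U^\varphi_\infty(s_{\rm init})\ge\mathrm{OPT}-\sigma$. An optimal strategy with fees has nonnegative value and earns at most 1 before fees. It therefore switches at most $1/\varphi$ times in expectation. By (1) and Markov's inequality, halting after switch number $K=\lceil1/(\varphi\sigma)\rceil$ loses at most $\sigma$. □

**Submodular functions.** A set function is submodular if its marginal values decrease as the set grows, and supermodular if they increase. A convex nonincreasing function of a monotone submodular function is supermodular. Also, if $\Psi$ is supermodular, then so is $F\mapsto\mathbb E\,\Psi(F\cap B)$ for any random set $B$.

We use the Efron–Stein inequality (Efron and Stein 1981) in the following form. If $H$ is a function of independent variables and $H_j$ is a function of all but the $j$-th, then $\operatorname{Var}H\le\sum_j\mathbb E(H-H_j)^2$.

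## Our Algorithm

Set $\alpha=0.721$ and $\sigma=10^{-5}$. Take $\varphi$ and $K$ from Lemma 3, decreasing $\varphi$ so that $1/\varphi$ is an integer. Put $\delta=\varphi/3$ and $\Lambda=13/\delta$. At the end of the analysis we choose two large integer constants, first $D$ and then $N$. Write $\gamma=1/D$ and $\eta=\gamma^{D+1}$.

**Describing a phase.** A *label* $L$ summarizes a period during which one offer is held. It consists of:

- a held value $v$, which is 0 or a support point, and days $0\le t_0\le t_1\le m$;
- a nonincreasing *level* $\ell:\{t_0,\dots,t_1\}\to\{v,v+\delta,\dots,v+1\}$ with $\ell(t_1)=v$;
- a list of at most $\Lambda/\eta$ *marked* requests.

A *request* of $L$ is a triple $q=(i,t,\tau)$ with $t\in T_i$, $t_0<t\le t_1$, and $\tau\ge v-1$ in the support of $V_i$. It means "on day $t$, switch to box $i$ if $V_i\ge\tau$." Its *size* is
$$s(q)=p(q)+\big(\mathbb E[(V_i+1-v)\mathbf 1\{V_i\ge\tau\}]-c_i\big)^+,\qquad\text{where }p(q)=\Pr[V_i\ge\tau].$$

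The *promise* of $L$ is $\rho(L)=\ell(t_0)-\delta$. A *move* from $L$ is a triple $(q,y,L')$, where $y\ge\tau$ is a possible value of $V_i$. The label $L'$ must hold $y$, start on day $t$, end by day $d_i$, and satisfy $\rho(L')\ge\ell(t)$. Thus
$$0\le\rho(L')-\ell(t)\le y+1-v. \tag{4}$$
There are polynomially many labels and moves.

**Finding a fractional plan.** Fix a root label $L_0$ with $v=t_0=0$. To *explore* a labelled node, perform $N$ rounds. Each round writes either $\bot$ or a move $(q,y,L')$. A move creates a new child with label $L'$, which is explored within that round. Nodes at depth $K$ must have $t_1=t_0$, so they have no moves.

A *transcript* is a prefix of a word that can be written by exploring the root. Transcripts have constant length, so there are polynomially many. An incomplete transcript is called a *position*. Its next round belongs to a unique *current node*, whose depth and label we assign to the position.

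The *path requests* of a node $u$ are its own requests together with, for each proper ancestor, the requests up to and including the day on which the path to $u$ leaves that ancestor.

Our linear program has variables $\pi(a)\ge0$ and $z(a,u,q)\ge0$ for each transcript $a$, node $u$ of $a$, and request $q$ of $u$. Think of $\pi(a)$ as the probability of $a$, and of $x(a,u,q)=z(a,u,q)/\pi(a)$ as the conditional probability that $u$ schedules $q$. Constraints stated in terms of $x$ are to be multiplied by $\pi(a)$, which makes them linear. At a position $a$ with current node $u$, write $x_a(q)=x(a,u,q)$.

- **(L1)** The empty transcript has $\pi=1$. At each position, $\pi(a)=\sum_b\pi(ab)$ and $z(a,u,q)=\sum_bz(ab,u,q)$ for all $u,q$, where $b$ ranges over the possible next symbols.
- **(L2)** Each vector $x(a,u,\cdot)$ equals 1 on marked requests and 0 on unmarked requests of size at least $\eta$. Its sum on each day is at most 1. The sum of $s(q)x(a,u,q)$ is at most $\Lambda$ overall, and at most $\eta$ over any interval of days without a marked request.
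- **(L3)** For each node of $a$ and each box, the values $x(a,\cdot,\cdot)$ of that node's path requests on that box sum to at most 1. If $a$ contains a move $(q,y,L')$ from $u$, then $x(a,u,q)=1$.
- **(L4)** At each position, $\sum_{L'}\pi(a(q,y,L'))=\pi(a)x_a(q)\Pr[V_i=y]/\Lambda$ for all $q=(i,t,\tau)$ and $y\ge\tau$.
- **(L5)** At each position with label $L$, and for all $t_0\le T\le t_1$,
$$\ell(T)+\alpha\sum_{q=(i,t,\tau):\,t\le T}x_a(q)w_a(q)\ge\rho(L).$$

Here $w_a(q)$ is defined by
$$x_a(q)w_a(q)=\Lambda\sum_{y,L'}\frac{\pi(a(q,y,L'))}{\pi(a)}\big(\rho(L')-\ell(t)\big)-c_ix_a(q).$$
From now on we consider only positions with $\pi(a)>0$ and requests with $x_a(q)>0$. Let $g(y)$ be the mean of $\rho(L')-\ell(t)$ when $L'$ is drawn in proportion to $\pi(a(q,y,L'))$. By (L4) and (4),
$$w_a(q)=\mathbb E[g(V_i)\mathbf 1\{V_i\ge\tau\}]-c_i\le s(q). \tag{5}$$

We try every root label and keep a feasible solution with the largest $\rho(L_0)$.

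**Splitting boxes into copies.** Draw $o\in[D]$ uniformly. A request is *large* if $s(q)\ge\gamma^o$. For $h\ge1$, give box $i$ a *copy* $j=(i,h)$ with scale $b_j=\gamma^{o+(h-1)D}$. A request on box $i$ belongs to this copy if
$$\gamma^Db_j\le s(q)<\gamma b_j .$$
All other requests are *ignored*. A request is ignored for at most one value of $o$. By (L2), large requests are marked.

Each copy has a *load* in $[0,1]$, initially 0. To convert loads into probabilities, define
$$Q(u)=\begin{cases}2-2u&0\le u\le\frac14,\\ \frac74-u&\frac14\le u\le\frac23,\\ 1+\frac34(1-u)^2&\frac23\le u\le1,\end{cases}\qquad G(f)=\exp\Big(-\int_0^f\frac{2\,du}{Q(u)}\Big).$$
We have $1\le Q\le2$ and $-\ln G(1)\ge\ln\frac{432}{169}+\frac23-\frac1{54}>1.586$. With $\kappa=1.585$, define $\Phi$ on $[0,1]$ by $G(\Phi(\lambda))=G(1)e^{\kappa\lambda}$. Then $\Phi$ is decreasing and $\kappa$-Lipschitz, with $\Phi(0)=1$ and $\Phi(1)\ge0.0005$.

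**Playing the plan.** The strategy maintains a transcript, initially empty, and a set $F$ of *free* copies, initially all of them. It starts at the root.

On entering a node, it draws $\nu\in[N]$ uniformly. It extends the transcript with transition probabilities $\pi(ab)/\pi(a)$ until round $\nu$ of that node is about to start. These are the trial runs, and they open no boxes. The strategy has now *visited* a position $a$. On each day $t=t_0+1,\dots,t_1$ it proceeds as follows.

1. If the day has a large request, select it and go to step 4.
2. For the day's requests that belong to copies, start from $\hat x(q)=x_a(q)$. Within each copy, scale these down just enough that adding them keeps the load at most 1. For each copy $j$ with load $\lambda_j$ and $x_j=\sum_{q\in j}\hat x(q)>0$, set
$$r_j=1-\frac{\Phi(\lambda_j+x_j)}{\Phi(\lambda_j)},\qquad w_j=\frac1{x_j}\sum_{q\in j}\hat x(q)w_a(q)^+,$$
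and add $x_j$ to its load. Other copies have $r_j=w_j=0$.
3. Greedily maximize $\sum_j\omega_jw_j$ subject to $\sum_j\omega_j\le1$ and $0\le\omega_j\le r_j\mathbf 1\{j\in F\}$. Draw at most one *winner*, choosing $j$ with probability $\omega_j$. Remove the winner from $F$ and select one of its requests, choosing $q$ with probability $\hat x(q)/x_j$. Remove every other free copy $j$ independently with probability $(r_j-\omega_j)/(1-\omega_j)$.
4. If $q=(i,t,\tau)$ is selected and $w_a(q)>0$, *execute* it: open box $i$, unless it is already open, and test whether $V_i\ge\tau$. If so, switch to it, draw $L'$ in proportion to $\pi(a(q,V_i,L'))$, append this move, and enter the new child.

If no switch occurs by day $t_1$, the strategy halts. Its offer has not expired, by the definition of a move. With $c_0=4000$, the properties of $\Phi$ give
$$r_j\le c_0x_j,\qquad\Pr[q\text{ is selected}\mid\text{past}]\le c_0x_a(q). \tag{6}$$

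**Theorem 1.** For distributions with explicitly listed finite supports, this randomized strategy runs in polynomial time and has expected utility at least $0.72\cdot\mathrm{OPT}$ in Pandora's Problem with Time Slots.

*Proof.* The linear programs have polynomial size. Evaluating $\Phi$ and sampling to polynomially many bits changes the expected utility by at most $\sigma$. We therefore analyze exact arithmetic and call the resulting expected utility ALG. We first show that the root promise is large.

**Lemma 4.** The program is feasible for some $L_0$ with $\rho(L_0)\ge\alpha\,\mathrm{OPT}-3\sigma$.

*Proof of Lemma 4.* Form a thinned instance with costs $\alpha c_i$ and values $\xi_iV_i$, where the $\xi_i$ are independent Bernoulli variables of mean $\alpha$. Its optimum is at most $\mathrm{OPT}$, since a thinned box is simulated by opening the original with probability $\alpha$. Its optimum is also at least $\alpha\,\mathrm{OPT}$: on seeing $\xi_iV_i$, sample $V_i$ from its conditional law and feed it to an optimal strategy for the original instance.

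Take an optimal deterministic strategy for $U^\varphi_K$ in the thinned instance. Assume that it switches only for a strict gain, skips rather than opening a box that cannot cause a switch, and halts after switch $K$. We build a tree with a node for the initial state and for each state that follows a switch.

At a node holding $(v,d)$, follow the path without switches from day $t_0$ to its halting day $T$, and let $u(t)$ be the values along it. We have $T\le d$, since otherwise the offer would never be collected and switching to it would not have been a gain. So $u$ is nonincreasing, lies in $[v,v+1]$ by (1), and ends at $v$.

Each opening on this path causes a switch exactly when the value is at least some positive support point $\tau$. This defines a request $q=(i,t,\tau)$, and (1) gives $\tau\ge v-1$. If $u'(y)$ is the value just after switching to $y$, then
$$u(t-1)-u(t)=\alpha\Big(\mathbb E\big[(u'(V_i)-\varphi-u(t))\mathbf 1\{V_i\ge\tau\}\big]-c_i\Big).$$

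Let $t_1$ be the first day on which the running sum of $\alpha p(q)$ exceeds $1/\delta$, or $T$ if there is none. Schedule the requests up to day $t_1$. Obtain $\ell$ by rounding $u$ down to $v+\delta\mathbb Z$, and reset $\ell(t_1)=v$.

A child's promise exceeds $u'(y)-2\delta=u'(y)-\varphi+\delta$, which exceeds $\ell(t)$. Hence the moves are valid, and the weight (5) satisfies
$$\alpha w(q)\ge u(t-1)-u(t)+\alpha\delta p(q).$$
Summing gives (L5). On a day where the path was cut, we use instead that the terms $\alpha\delta p(q)$ sum to more than 1.

Since $u'(y)-\varphi-u(t)\ge(y+1-v)-3$, we also have $s(q)\le(u(t-1)-u(t))/\alpha+4p(q)$. The total size is therefore at most $(5+4/\delta)/\alpha\le\Lambda$. Mark each request at which the running size reaches or passes a new positive multiple of $\eta$.

Now explore this tree at random. In each round, pick each pair of a scheduled request $q$ and a value $y\ge\tau$ with probability $\Pr[V_i=y]/\Lambda$, and write the corresponding move. With the remaining probability, write $\bot$. Let $\pi$ be the resulting law, and let $x$ indicate the scheduled requests. Then (L1)–(L5) hold. By Lemma 3, the root promise is at least $\alpha\,\mathrm{OPT}-2\sigma-2\delta$. □

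We next identify how the strategy can fall short of this promise. Until box $i$ causes a switch, the strategy uses $V_i$ only through the tests in step 4, and we condition only on that information. Two facts hold in every run:

- **(F1)** A box that causes a switch has no requests at later positions. This follows from (L3).
- **(F2)** The sizes of two executed requests on the same box differ by a factor of at least $1/\gamma$, and at most one of them is large. Indeed, each copy wins at most once, and (L2) and (L3) exclude two large requests.

For an executed request $q$, let $\hat w(q)$ be the conditional expectation, just before its execution, of
$$(\rho(L')-\ell(t))\mathbf 1\{\text{switch}\}-\text{cost paid}.$$
Let $T_a$ be the day on which the strategy leaves position $a$ or halts there. Since $\ell(t_1)=v$, the promises telescope:
$$\mathrm{ALG}\ge\rho(L_0)+\mathbb E\sum_{a\text{ visited}}\Big(\ell(T_a)-\rho(L)+\sum_{q\text{ executed at }a}\hat w(q)\Big),$$
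where $\ell$ and $L$ refer to $a$.

For the analysis, continue steps 1–3 at $a$ through day $t_1$ even after a switch, in a separate simulation. The values $\hat x$ are determined by $a$ and $o$. Let $A(t)$ be the total of $w_a(q)^+$ over requests selected in step 3 at $a$ by day $t$. Let $\bar A(t)$ be the total of $\alpha\hat x(q)w_a(q)^+$ over the same days. Define
$$I_a=\sum_{q\text{ ignored}}s(q)x_a(q),\qquad O_a=\sum_{q\text{ in a copy}}s(q)(x_a(q)-\hat x(q)),\qquad S_a=\max_t\,(\bar A(t)-A(t))^+ .$$
These are the losses from ignored requests, overloaded copies, and rounding. By (L5) and (5),
$$\mathrm{ALG}\ge\rho(L_0)-\mathbb E\sum_{a\text{ visited}}(I_a+O_a+S_a)-\mathbb E\sum_{q\text{ executed}}(w_a(q)-\hat w(q)). \tag{7}$$
We bound each loss. Constants hidden in $O(\cdot)$ may depend on $K$ and $\Lambda$, but not on $\gamma$, $N$, or the instance.

**Lemma 5.** The last expectation in (7) is at most $O(\gamma)$.

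*Proof of Lemma 5.* The first execution on a box has $\hat w=w_a$. Consider a later one, $q=(i,t,\tau)$, with held value $v$. Let $q'$ be the earlier execution on this box with the smallest threshold $\tau'$, and let $v'$ be the value held then. A switch lowers the held value by at most 1, so $v\ge v'-K$.

No cost is paid now, and $V_i$ is conditioned on $V_i<\tau'$. Thus $\hat w(q)\ge\mathbb E[g(V_i)\mathbf 1\{\tau\le V_i<\tau'\}]\ge0$. By (4) and (5),
$$w_a(q)-\hat w(q)\le\mathbb E[(V_i+1-v'+K)\mathbf 1\{V_i\ge\tau'\}]-c_i\le(K+1)s(q').$$
This difference is also at most $s(q)$. So it is at most $K+1$ times the minimum of $s(q)$ and the largest earlier size on the box.

Over one box, these minima sum to the total executed size minus the largest executed size. By (F2), this is at most $2\gamma$ times the largest size. Finally, (6) and (L2) bound the expected total executed size by $(K+1)c_0\Lambda$. □

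We measure the other losses with the reference weights $\mu(a)=\pi(a)N^{-(k+1)}$, where $k$ is the depth of $a$. A position determines the round numbers $(\nu_0,\dots,\nu_k)$ along its path. It also determines the positions $a_0,\dots,a_k=a$ at which those rounds start. A complete transcript has at most one prefix with given round numbers, so $\mu$ has mass at most 1 at each depth.

**Lemma 6.** For every $o$, we have $\sum_a\mu(a)O_a\le O(\gamma)+C_\gamma/\sqrt N$, where $C_\gamma$ depends on neither $N$ nor the instance.

*Proof of Lemma 6.* Fix a depth $k$, and let $u_0,\dots,u_k$ be the nodes on the path of $a$. Let $\lambda_j$ be the sum of $x_{a_l}(q)$ over the path requests in copy $j$, where $q$ is a request of $u_l$. Step 2 removes only the excess over 1, so $O_a\le\sum_jb_j(\lambda_j-1)^+$.

At each proper ancestor, delete the path requests after its last marked path request, or all of them if none is marked. Call the remaining loads $\lambda'$. By (L2),
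$$\sum_jb_j(\lambda_j-\lambda'_j)\le K\eta\gamma^{-D}=K\gamma .$$
Define $\lambda''$ like $\lambda'$, but using $x(a,u_l,\cdot)$ in place of $x_{a_l}$. By (L3), $\lambda''_j\le1$. Write $\|y\|^2=\sum_jb_jy_j^2$. Since $\sum_{j:\lambda'_j>1}b_j\le(K+1)\Lambda\gamma^{-D}$, Cauchy–Schwarz gives
$$\sum_jb_j(\lambda'_j-1)^+\le\sqrt{(K+1)\Lambda\gamma^{-D}}\;\|\lambda'-\lambda''\|.$$

For a transcript $a'$ containing $u_l$, take for each marked day of $u_l$ the vector of loads that $x(a',u_l,\cdot)$ places up to that day. Let $Y_l(a')$ be the concatenation of these vectors. Then
$$\|\lambda'-\lambda''\|\le\sum_{l<k}\|Y_l(a)-Y_l(a_l)\|.$$
The entries of $Y_l$ lie in $[0,1]$, so $\|Y_l\|^2\le E_0:=(\Lambda/\eta)\Lambda\gamma^{-D}$.

Fix $l$ and all round numbers except $\nu_l$, and generate a complete transcript from $\pi$. By (L1), $Y_l$ is a martingale from the creation of $u_l$ onward. For each $\nu_l\in[N]$, consider its increment from the start of round $\nu_l$ until the position with the specified round numbers is reached. If that position is never reached, stop at the end of the round.

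These $N$ increments lie between successive stopping times, so they are orthogonal, and their expected squared norms sum to at most $E_0$. Averaging over the round numbers gives
$$\sum_{a\text{ of depth }k}\mu(a)\|Y_l(a)-Y_l(a_l)\|^2\le E_0/N .$$
Cauchy–Schwarz and summation over $l$ and $k$ finish the proof. □

The next lemma is the source of the constant $\alpha$.

**Lemma 7.** Let $\lambda_j,x_j\ge0$ satisfy $\lambda_j+x_j\le1$ and $\bar x:=\sum_jx_j\le1$, and define $r_j$ as in step 2. If $F$ contains each $j$ independently with probability $\Phi(\lambda_j)$, then $\mathbb E\min\{1,\sum_{j\in F}r_j\}\ge\alpha\bar x$.

*Proof of Lemma 7.* Put $\chi=2/e$. Let $\psi(r)=e^{-2r}$ for $r\le1/2$, and $\psi(r)=\chi(1-r)$ for $r\ge1/2$. Then
$$\Big(1-\sum_{j\in F}r_j\Big)^+\le\frac e2\prod_{j\in F}\psi(r_j). \tag{8}$$
To see this, assume that the sum is below 1. If every term is at most $1/2$, apply $y\le e^{y-1}$ to $y=2(1-\sum r_j)$. If one term $r$ exceeds $1/2$ and the rest sum to $r'$, use $1-r-r'\le(1-r)(1-2r')\le(1-r)e^{-2r'}$.

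We claim that, for $0<u\le f\le1$,
$$\big(1-f+f\psi(1-u/f)\big)\,G(u)\le G(f). \tag{9}$$
Integration gives $G(u)=1-u$ on $[0,\frac14]$ and $G(u)=(\frac74-u)^2/3$ on $[\frac14,\frac23]$. Since $Q(u)\ge\frac74-u$, we also have $G(f)\ge(\frac74-f)^2/3$ for all $f\ge\frac14$.

First let $u\le f/2$, and write $\bar f=1-f$. The left side of (9) is $(\bar f+\chi u)G(u)$. There are three cases.

- If $f\le\frac14$, then $\chi\le\bar f$, so $(\bar f+\chi u)(1-u)\le\bar f=G(f)$.
- If $f\ge\frac14$ and $u\le\frac38$, then $G(u)\le1-\frac43\chi u$. This is immediate on $[0,\frac14]$. On $[\frac14,\frac38]$ it follows from convexity and $G(\frac38)=\frac{121}{192}<1-\frac1e$. Hence the left side is at most $\frac43(\bar f+\chi u)(\frac34-\chi u)\le(\bar f+\frac34)^2/3\le G(f)$.
- If $\frac38\le u\le\frac12$, then $f\ge\frac34$. From $Q\ge1$ and $G(\frac34)\ge\frac13$ we get $G(f)\ge e^{2\bar f-1/2}/3$. Applying $y\le e^{y-1}$ to $2(\bar f+\chi u)$ and to $\chi(\frac74-u)$ bounds the left side by $e^{2\bar f+7/e-1}/24$. This suffices because $7/e-\frac12<2.076<\ln8$.

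Now let $f/2\le u\le f$. The logarithm of the left side of (9) has derivative $2/P(u)-2/Q(u)$, where
$$P(u)=f+(1-f)e^{2-2u/f}.$$
The function $P$ is convex and $P(f)=1$. We show that the set $\{u\in[f/2,f]:P(u)\le Q(u)\}$ is an interval containing $f$.

If $f\le\frac12$, then $Q$ is the maximum of the lines $2-2u$ and $\frac74-u$ on this range. Both are at least 1 at $f$, so convexity gives the assertion. If $\frac12<f\le\frac23$, the same argument applies with only the second line. If $f>\frac23$, then for $u\in[\frac23,f]$ the inequality $e^{2r}\le\frac{1+r}{1-r}$ gives
$$P(u)-1\le\frac{2(1-f)(f-u)}u\le\frac34(1-u)^2=Q(u)-1.$$
On $[f/2,\frac23]$ the function $Q$ is linear, and convexity applies again.

The left side of (9) is therefore largest at $u=f/2$ or at $u=f$. We have treated the first point, and equality holds at the second. This proves (9).

Apply (9) with $f=\Phi(\lambda_j)$ and $u=\Phi(\lambda_j+x_j)$, so that $G(f)/G(u)=e^{-\kappa x_j}$. Independence and (8) yield
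$$\mathbb E\min\Big\{1,\sum_{j\in F}r_j\Big\}\ge1-\tfrac12e^{1-\kappa\bar x}.$$
The right side is concave in $\bar x$. It exceeds $0.38$ at $1/2$ and $0.7214$ at $1$, which settles $\bar x\ge1/2$. For $0<\bar x<1/2$, apply this case to $\lfloor1/\bar x\rfloor$ independent replicas of the family and use the subadditivity of $\min\{1,\cdot\}$. □

Our free copies are not independent. We compare them with the *independent process*, which on each day removes every copy $j$ independently with probability $r_j$. In that process, a copy of load $\lambda$ is free with probability $\Phi(\lambda)$.

**Lemma 8.** Fix $F$ at the start of a day. Let $F'$ result from step 3, and let $F''$ result from independent removals. Then $\mathbb E\Psi(F')\le\mathbb E\Psi(F'')$ for every supermodular $\Psi$. If $\Psi$ is nonincreasing and does not depend on copy $j$, the same bound holds with the left side conditioned on a given request of $j$ being selected.

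*Proof of Lemma 8.* Step 3 removes $Z\cup Z'$. Here $Z$ consists of the winner, if any, and the independent random set $Z'$ contains each $j$ independently with probability $(r_j-\omega_j)/(1-\omega_j)$, read as 0 if $\omega_j=1$. For fixed $Z'$, the function $\Psi_0(Z)=\Psi(F\setminus(Z\cup Z'))$ is supermodular. Thus
$$\Psi_0(Z)\ge\Psi_0(\emptyset)+\sum_{j\in Z}\big(\Psi_0(\{j\})-\Psi_0(\emptyset)\big),$$
with equality for $|Z|\le1$. Replacing $Z$ by a set with independent coordinates and the same marginals can therefore only increase the expectation. That replacement produces $F''$.

For the second claim, conditional on $j$ winning, the other copies are removed independently with probabilities no larger than in $F''$. □

**Lemma 9.** Fix $o$ and a position $a$. Let $F_a$ be the free set on visiting $a$, and let $F_a^*$ be the result of the independent process along the path to $a$. Let $\Psi\ge0$ be nonincreasing and supermodular. Suppose that $\Psi$ does not depend on the copies of the boxes that cause the switches on this path. Then, with $C=(2c_0\Lambda)^K$,
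$$\mathbb E[\mathbf 1\{a\text{ visited}\}\Psi(F_a)]\le C\mu(a)\,\mathbb E\Psi(F_a^*).$$
In particular, $\Pr[a\text{ visited}]\le C\mu(a)$.

*Proof of Lemma 9.* An executed request $q=(i,t,\tau)$ finds a value $y\ge\tau$ with conditional probability at most $2\Pr[V_i=y]$. This is clear for an unopened box. Otherwise, take $q'$ and $\tau'$ as in Lemma 5. If $\tau'\le\tau$, the probability is 0. If $\tau'>\tau$, then $p(q')\le\min\{s(q),s(q')\}\le\gamma\le1/2$ by (F2), which gives the bound.

Run steps 1–3 along the fixed path to $a$, using the strategy's rounding coins. This agrees with the real run whenever $a$ is visited. Let $(q_l,y_l,L_{l+1})$, for $l<k$, be the moves on the path, and let $a_l^+$ be $a_l$ followed by its move. Condition on the rounding coins. By (L4), the probability of making this move from $a_l$ is at most
$$\mathbf 1\{q_l\text{ selected}\}\cdot\frac{2\Lambda}{x_{a_l}(q_l)}\cdot\frac{\pi(a_l^+)}{\pi(a_l)}.$$
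The trial runs reach $a_0$ with probability $\pi(a_0)/N$. They lead from $a_l^+$ to $a_{l+1}$ with probability $\pi(a_{l+1})/(N\pi(a_l^+))$. So the conditional probability of visiting $a$ is at most
$$\mu(a)\prod_{l<k}\frac{2\Lambda\,\mathbf 1\{q_l\text{ selected}\}}{x_{a_l}(q_l)}.$$

Multiply by $\Psi(F_a)$ and integrate out the rounding coins, from the last day to the first. Lemma 8 replaces each day's removals by independent ones, and averaging over these preserves all the assumptions on $\Psi$. On the day of $q_l$, we use the second part of Lemma 8 and gain a factor of at most $c_0x_{a_l}(q_l)$ from (6). If $q_l$ is large, then $x_{a_l}(q_l)=1$ and nothing is removed. □

**Lemma 10.** For every $o$ and $a$, we have $\mathbb E[\mathbf 1\{a\text{ visited}\}S_a]\le O(\gamma^{1/4})\,\mu(a)$.

*Proof of Lemma 10.* Call a day a *checkpoint* if $\bar A$ reaches or passes a new positive multiple of $\gamma^{1/4}$ on it. There are at most $\Lambda\gamma^{-1/4}$ checkpoints. Since $A$ is nondecreasing,
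$$S_a\le\gamma^{1/4}+\sum_{T\text{ checkpoint}}(\bar A(T)-A(T))^+.$$
By Lemma 9, the first term contributes $O(\gamma^{1/4})\mu(a)$. It remains to show that each checkpoint $T$ contributes $O(\sqrt\gamma)\mu(a)$.

Given the free set $F_t$ at the start of day $t$, the expected increment of $A$ is $H_t(F_t)$, where
$$H_t(F)=\int_0^\infty\min\Big\{1,\sum_{j\in F:\,w_{j,t}>\theta}r_{j,t}\Big\}\,d\theta.$$
The subscript $t$ indicates the day. The function $H_t$ is monotone and submodular. The difference $A(T)-\sum_{t\le T}H_t(F_t)$ is a sum of martingale differences. Its second moment is at most $c_0\gamma\Lambda$, by (6) and because requests in copies have size below $\gamma$. Its contribution is therefore $O(\sqrt\gamma)\mu(a)$.

Next consider $(\bar A(T)-\sum_{t\le T}H_t(F_t))^+$. Let $\Psi(F)$ be its expectation when the phase starts from $F$ and uses independent removals. Replace the real removals by independent ones, from the last day backward. At each replacement, the conditional expectation is supermodular in the next free set, by the facts in the preliminaries. Lemma 8 thus bounds the real conditional expectation by $\Psi(F_a)$.

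The function $\Psi$ satisfies the assumptions of Lemma 9, the last one by (F1). So it suffices to show that $\mathbb E\Psi(F_a^*)=O(\sqrt\gamma)$.

In the independent process, $H=\sum_{t\le T}H_t(F_t)$ is a function of the independent removal times of the copies. Applying Lemma 7 for each $\theta$ gives $\mathbb EH\ge\bar A(T)$. Deleting copy $j$ from the outset changes $H$ by at most $\Delta_j=\sum_tr_{j,t}w_{j,t}$. By (6) and the bound on loads, $\Delta_j\le c_0\gamma$ and $\sum_j\Delta_j\le c_0\Lambda$. The Efron–Stein inequality now gives
$$\mathbb E\Psi(F_a^*)\le\sqrt{\operatorname{Var}H}\le c_0\sqrt{\gamma\Lambda}.\qquad\square$$

We can now finish the proof of the theorem. The weights $\mu$ do not depend on $o$, and the average of $I_a$ over $o$ is at most $\gamma\Lambda$. Substituting Lemmas 4, 5, 6, 9 and 10 into (7) gives
$$\mathrm{ALG}\ge\alpha\,\mathrm{OPT}-3\sigma-O(\gamma^{1/4})-C\,C_\gamma/\sqrt N .$$
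Choose $D$, and then $N$, so that the last two losses total at most $\sigma$. Including the numerical error and using $\mathrm{OPT}\ge1/4$, the expected utility is at least $0.721\,\mathrm{OPT}-5\sigma\ge0.72\,\mathrm{OPT}$. □

The guarantee also applies to the deadlines model, since deleting skipped days there preserves feasibility and cannot reduce the reward.

## Hardness of Approximation

With general time slots, some constant loss is unavoidable.

**Theorem 2.** For some $\varepsilon_1>0$, it is NP-hard to approximate OPT within a factor $1-\varepsilon_1$, even if all costs are 0, all deadlines equal $m$, and all values lie in $\{0,1,2,4\}$.

*Proof.* We use the following theorem of Petrank (1994), which holds for some constants $B$ and $\varepsilon_0\in(0,1)$. The input consists of disjoint $k$-element sets $X,Y,Z$ and triples $\mathcal T\subseteq X\times Y\times Z$, with each element in between 1 and $B$ triples. It is NP-hard to distinguish whether there are $k$ disjoint triples or at most $(1-\varepsilon_0)k$.

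Our calendar starts with $\deg(x)-1$ days for each $x\in X$. Then comes one *signal day*, followed by one day for each element of $Y\cup Z$. There are $M=|\mathcal T|+k\le(B+1)k$ days other than the signal day. Put $\varepsilon=\varepsilon_0/(54(B+1))$ and $p=\varepsilon/M$.

The signal box is available only on the signal day, and its value $S$ is uniform on $\{0,1\}$. The other boxes contain 0 except as listed below. Their *surplus* is $\mathbb E[(V-S)^+\mid S]$.

| Box | Available on | Nonzero value | Surplus if $S=0$ | Surplus if $S=1$ |
|---|---|---|---|---|
| triple $(x,y,z)$ | days of $x$, $y$, $z$ | 2 with probability $3p$ | $6p$ | $3p$ |
| filler for $y$ | day of $y$ | 1 with probability $6p$ | $6p$ | $0$ |
| filler for $z$ | day of $z$ | 4 with probability $p$ | $4p$ | $3p$ |

Suppose there are $k$ disjoint triples. Open all other triples on the $X$-days, and then open the signal box. If $S=1$, open the $k$ triples on the $Y$-days and the fillers on the $Z$-days. If $S=0$, do the reverse. Counting a box's surplus only when all other opened non-signal boxes contain 0, we obtain
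$$\mathrm{OPT}\ge\tfrac12+4.5\varepsilon(1-6\varepsilon)=\tfrac12+4.5\varepsilon-27\varepsilon^2.$$

Conversely, any deterministic strategy earns at most $1/2$ plus the expected total surplus of the non-signal boxes it opens. Fix all values other than $S$. The runs with $S=0$ and $S=1$ agree before the signal day. Let $a$ count the unused $X$-days. Let $b$ count the $Y$-days without a triple when $S=1$, and $c$ the $Z$-days without a triple when $S=0$. The average surplus of the two runs is at most $4.5\varepsilon-p(2a+b+c)$.

The $k+a$ triples left after the $X$-days cover all of $X$, at least $k-b$ elements of $Y$, and at least $k-c$ elements of $Z$. Deleting at most $a+(a+b)+(a+c)$ of them makes them disjoint. In the negative case this forces $2a+b+c\ge\varepsilon_0k$, so
$$\mathrm{OPT}\le\tfrac12+4.5\varepsilon-54\varepsilon^2 .$$
The two bounds differ by a constant factor. □

## Discussion and Further Directions

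For explicit finite-support distributions, the best efficiently achievable factor for Pandora's Problem with Time Slots is at least 0.72, and approximating the optimum arbitrarily well is NP-hard. Apart from arbitrarily small errors, our whole loss comes from the daily rounding, so that is the natural place to seek an improvement. Online rounding with a guarantee on every edge cannot exceed $2\sqrt2-2$ (Naor, Srinivasan, and Wajc 2025), which suggests that passing that value would require more of the structure of the search problem. We also leave open whether a practical strategy can beat $1/2$ with general time slots.
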